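# The Limiting Spectrum at Local Minimizers of the Spectral Abscissa in Complex Gaussian Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the spectral abscissa over the real linear combinations, with unit coefficient vector, of $d+1$ independent $n$-by-$n$ complex Gaussian matrices with entries of variance $1/n$, where $d/2n\to t\in(0,1)$. With probability tending to one, every local minimizer is asymptotically a global minimizer. The common limiting value is the root $a$ of $\arccos a-a\sqrt{1-a^2}=\pi t/2$. Every local minimizer has $(1+o(1))d/2$ active eigenvalues, and its spectrum approaches the circular law with a lens collapsed onto a chord. After normalization, the same description holds for local minimizers over an affine family. The result extends to the spectral radius and to all spectral max functions with a nonzero sublinear semialgebraic generator. For real Gaussian matrices we prove the lower bound only, with $t=\lim d/n$.

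*AMS classification:* Primary: 15A42, 60B20, 93D09; Secondary: 31A15, 90C26.

*Key words and phrases:* Eigenvalue optimization, Spectral abscissa, Random matrix, Local minimizer, Pseudospectrum, Logarithmic potential.

## 1. Introduction

Suppose we may adjust $d$ parameters in the matrix of a linear system $\dot u=Xu$. How far to the left can we move its spectrum? What does the optimal spectrum look like? How much do we lose by accepting a local optimum?

Burke, Lewis, and Overton [**8**] proved that the Jordan structure of the rightmost eigenvalues at a nondegenerate critical point survives small changes in the data. That theory is local, so it neither predicts the optimal value nor compares one local minimizer with another. In the worst case even deciding stabilizability is NP-hard [**1**], [**19**], and practical methods such as those of [**9**] seek only local minimizers. We answer all three questions for large complex Gaussian families, with the parameter vector normalized.

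As in [**8**], parameters are real, and $\mathbf M^n$ is the space of complex $n$-by-$n$ matrices with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. We write $\|X\|$ for the operator norm, and $\mu_X$ for the measure giving mass $1/n$ to each eigenvalue of $X$, counted with multiplicity.

Fix a function $\varphi\colon\mathbf C\to\mathbf R$ that is convex, positively homogeneous, semialgebraic, and not identically zero. It generates the *spectral max function*
$$f(X)=\max\{\varphi(\lambda):\lambda\text{ is an eigenvalue of }X\}.$$
The choices $\operatorname{Re}\lambda$ and $|\lambda|$ give the spectral abscissa and the spectral radius. An eigenvalue is *active* if it attains the maximum, and *nonderogatory* if it has a single Jordan block. We let $k(X)$ be the total algebraic multiplicity of the active eigenvalues.

A real or complex *Ginibre matrix* has independent standard real or complex Gaussian entries, scaled to have variance $1/n$. Its spectral measure converges to the uniform probability measure $\sigma$ on the unit disc. Given independent Ginibre matrices $A_0,\dots,A_d$, define
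$$\Phi x=\sum_{j=0}^d x_jA_j\qquad(x\in\mathbf R^{d+1}).\tag{1.1}$$
We study the problem
$$\inf_{x\in S}f(\Phi x),\tag{1.2}$$
where $S$ is either the unit sphere or the hyperplane $\{x_0=1\}$. The hyperplane gives the affine problem of [**8**]. In both cases we describe the normalized matrix $\Phi x/|x|$, which amounts to fixing the unit of time.

Suppose the matrices are complex and $d/2n\to t\in(0,1)$. Our main result, Theorem 5.1, shows that with probability tending to one all local minimizers have asymptotically the same normalized value $a$ and the same normalized spectrum. For the spectral abscissa, $a$ is given by
$$\frac2\pi\left(\arccos a-a\sqrt{1-a^2}\right)=t.\tag{1.3}$$
The eigenvalues that would have filled the cap $\operatorname{Re}\lambda>a$ of the unit disc, and those that would have filled its mirror image, gather on the chord between the two. The rest of the circular law is undisturbed. For the spectral radius,
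$$a=e^{-1/2}(1-t)^{-(1-t)/(2t)}.\tag{1.4}$$

For general $\varphi$ the limit solves a problem in potential theory. Let $\mathsf m$ be planar Lebesgue measure divided by $\pi$, and let $U_\mu(z)=\int\log|z-\lambda|\,d\mu(\lambda)$. Thus $U_\sigma(z)$ equals $(|z|^2-1)/2$ in the unit disc and $\log|z|$ outside it.

**Definition 1.5.** A compactly supported probability measure $\mu$ is **$t$-admissible** if $U_\mu\le U_\sigma$ on $\mathbf C$ and its **hole**, the open set $H_\mu=\{U_\mu<U_\sigma\}$, satisfies $\mathsf m(H_\mu)\le t$.

The limiting spectrum is the unique solution of
$$\min\Big\{\max_{\operatorname{supp}\mu}\varphi\ :\ \mu\text{ is }t\text{-admissible}\Big\}.\tag{1.6}$$

The proof combines two bounds. In Section 3 we show that the spectrum of every normalized matrix in the family is asymptotically admissible. In Section 4 we show that every local minimizer has at least $d/2-o(n)$ active eigenvalues. By the criterion of Section 2, only one measure is compatible with both facts.

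Earlier exact results concern different settings. Helton, Rosenthal, and Wang [**17**] showed that $n$ complex parameters generically assign almost every spectrum. For affine families of monic polynomials, the optimal abscissa and radius are known explicitly under a single constraint [**7**]. Under several constraints, some minimizer of the radius has fewer inactive roots than there are constraints [**12**]. That result is the closest precedent for Section 4, but our characteristic polynomials have degree $n$ in the parameters, and we treat all local minimizers. A Ginibre matrix *conditioned* to have its spectrum in a half-plane also puts mass on the boundary line [**2**], [**11**]. Its limiting measure minimizes an energy, which is a different problem from (1.6).

Throughout, $n\ge2$, and $C$ and $c$ denote positive constants, independent of $n$ and $d$, that may change from line to line.

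## 2. Admissible Measures

In this section $0<t<1$. The two lemmas use standard ideas from the theory of partial balayage and quadrature domains [**16**].

**Lemma 2.1.** *Let $\mu$ be $t$-admissible. Then $\varphi$ is positive somewhere on $\operatorname{supp}\mu$. If $\varphi\le a$ on $\operatorname{supp}\mu$, then $U_\mu(z)=\log|z|$ whenever $\varphi(z)\ge a$.*

*Proof.* On $\{|z|>1\}$ the function $U_\sigma-U_\mu$ is nonnegative and superharmonic. It has a zero there, because the hole has finite area, so it vanishes there identically. Expanding at infinity gives $\int\lambda\,d\mu=\int\lambda^2\,d\mu=0$.

Since $\varphi$ is sublinear and nonzero, $\varphi(\lambda)\ge\operatorname{Re}(\xi\lambda)$ for some $\xi\ne0$. Suppose $\varphi\le0$ on the support. The first moment forces $\xi\lambda$ to be purely imaginary there, and the second then forces $\mu=\delta_0$. But the hole of $\delta_0$ has measure $1>t$. This proves the first claim, and so $a>0$ in the second.

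The functions $U_\mu$ and $\log|z|$ are harmonic on $\{\varphi>a\}$. Every component of this set is unbounded, so they agree on it. If $\varphi(z)=a$, let $\nu$ be an outward normal at $z$ to the convex set $\{\varphi\le a\}$. For each $\lambda$ in that set, $|z+s\nu-\lambda|$ decreases as $s\downarrow0$. Monotone convergence gives $U_\mu(z)=\log|z|$. □

**Lemma 2.2.** *A $t$-admissible measure $\mu$ agrees with $\sigma$ on $\mathbf C\setminus H_\mu$. In particular, $\mu(H_\mu)=\sigma(H_\mu)\le t$.*

*Proof.* Let $u=U_\sigma-U_\mu$ and $Z=\{u=0\}$, and write $B(z,r)$ for the disc with center $z$ and radius $r$. For $z\in Z$, Jensen's formula gives
$$0\le\frac1{2\pi}\int_0^{2\pi}u(z+re^{i\vartheta})\,d\vartheta=\int_0^r(\sigma-\mu)(B(z,s))\,\frac{ds}s.\tag{2.3}$$
Hence $\mu(B(z,s))/s^2$ does not tend to infinity as $s\downarrow0$. The singular part of $\mu$ therefore gives no mass to $Z$. Since $\sigma(B(z,s))\le s^2$, equation (2.3) also shows that $\int_{B(z,r)}u\,d\mathsf m\le r^4/4$ for all $z\in Z$.

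Now let $z$ be a density point of $Z$ at which $(\sigma-\mu)(B(z,s))/s^2$ has a finite limit $b$. By (2.3),
$$\int_{B(z,r)}u\,d\mathsf m=(b/4+o(1))r^4.$$
Given $\delta\in(0,1)$, for small $r$ every point of $B(z,r)$ lies within $\delta r$ of $Z$. We can then cover $B(z,r)$ by $C\delta^{-2}$ discs of radius $2\delta r$ centered in $Z$, so the integral lies between $0$ and $C\delta^2r^4$. Thus $b=0$, and the densities of $\mu$ and $\sigma$ agree almost everywhere on $Z$. □

We use the domination principle [**21**, Theorem II.3.2] in the following form. If $\mu$ and $\nu$ are compactly supported probability measures, $\mu$ has finite logarithmic energy, and $U_\mu\ge U_\nu$ holds $\mu$-almost everywhere, then it holds everywhere.

**Theorem 2.4 (Optimality Criterion).** *Suppose $\mu$ is $t$-admissible, is supported in $K=\{\varphi\le a\}$, and gives mass at least $t$ to $\{\varphi=a\}$. Then $\mu$ is the only $t$-admissible measure supported in $K$, and hence is the unique solution of* (1.6). *Moreover, $\mu$ has finite energy and $\mu\{\varphi=a\}=\mathsf m(H_\mu)=t$.*

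*Proof.* By Lemma 2.1 we have $a>0$. Thus $K$ is convex, contains $0$ in its interior, and has boundary $\partial K=\{\varphi=a\}$ of area zero. Lemma 2.2 gives
$$t\le\mu(\partial K)=\mu(\partial K\cap H_\mu)\le\mu(H_\mu)=\sigma(H_\mu)\le\mathsf m(H_\mu)\le t.$$
Equality holds throughout, so $\mu(H_\mu\setminus\partial K)=0$.

Let $\nu$ be $t$-admissible and supported in $K$. Then $\mu$-almost every point lies either on $\partial K$, where $U_\mu=\log|z|=U_\nu$, or outside $H_\mu$, where $U_\mu=U_\sigma\ge U_\nu$. On both sets $U_\mu$ is bounded below, so $\mu$ has finite energy. The domination principle gives $U_\mu\ge U_\nu$ everywhere.

It follows that $H_\mu\subset H_\nu$. Since $\sigma(H_\mu)=t$, the difference $H_\nu\setminus H_\mu$ is null for $\sigma$, and hence for $\mu$. Thus $\mu$ vanishes on $H_\nu\cap\operatorname{int}K$, while $\mu=\sigma=\nu$ outside $H_\nu$. Consequently $\mu\le\sigma$ and $\mu\le\nu$ on $\operatorname{int}K$.

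The function $U_\mu-U_\nu$ is therefore nonnegative and superharmonic on the connected set $\operatorname{int}K$. It vanishes on $\operatorname{int}K\setminus H_\nu$, which is nonempty because its $\nu$-measure is $1-t$. Hence it vanishes on all of $\operatorname{int}K$. It vanishes elsewhere by Lemma 2.1, so $\mu=\nu$. □

## 3. Pseudospectra

In this section the Ginibre matrices have entries in $\mathbf F=\mathbf R$ or $\mathbf C$, and $\beta=\dim_{\mathbf R}\mathbf F$.

For a monic polynomial $p$ with roots $\lambda_1,\dots,\lambda_n$, let $\Sigma(p)=\sum_j|\lambda_j|^2$ and $\Delta(p)=\prod_{i<j}|\lambda_i-\lambda_j|$. The map from roots to coefficients has Jacobian $\Delta^2$ in the complex case, and $2^l\Delta$ in the real case with $l$ conjugate pairs.

Let $\varrho$ be the density of the characteristic polynomial of a Ginibre matrix, with respect to Lebesgue measure on the coefficients. In the complex case, Ginibre's formula [**15**] says that $\varrho(p)=c_ne^{-n\Sigma(p)}$ for a normalizing factor $c_n$. In the real case [**13**],
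$$\varrho(p)=c_ne^{-n\Sigma(p)/2}\prod_jg\big(\sqrt{2n}\,|\operatorname{Im}\lambda_j|\big)^{1/2},\qquad g(s)=e^{s^2}\operatorname{erfc}s.$$
Since $c/(1+s)\le g(s)\le1$, in both cases
$$\varrho(p)=c_n\exp\big(-\beta n\Sigma(p)/2+O(n\log n)\big),\tag{3.1}$$
uniformly over polynomials with roots in a fixed disc.

Bounds on the expected area of a pseudospectrum are known (see [**5**], for example). To treat a whole family at once we need an exponential moment of order $n$, with the correct constant.

**Theorem 3.2 (Resolvent Bound).** *Let*
$$I(X)=\int\log^+\|(z-X)^{-1}\|\,d\mathsf m(z).$$
*For $0<\gamma<1$ and $R>0$ there is a constant $C$ such that a Ginibre matrix $X$ satisfies*
$$\mathbf E\big[e^{\gamma\beta nI(X)};\ \|X\|\le R\big]\le n^{Cn}.$$

*Proof.* Let $u$ and $v$ be uniform in the unit ball of $\mathbf F^n$, independent of each other and of $X$. Set $\tilde X=X+uv^*$, and let $p$ and $\tilde p$ be the characteristic polynomials of $X$ and $\tilde X$. We first bound $I(X)$ in terms of the ratio $\varrho(p)/\varrho(\tilde p)$, and then estimate a moment of that ratio.

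A real coordinate $\xi$ of $u$ or $v$, in any direction, has density at most $Cn$. Hence $\mathbf E\log|s-\xi|\ge-C\log n$ for all real $s$, and $\mathbf E|\xi|^{-1/2}\le Cn$. For any complex matrix $M$, either the real or the imaginary part of $v^*Mu$ is a real bilinear form on $\mathbf F^n$ of norm at least $\|M\|/2$. Averaging first over $v$ and then over $u$ gives
$$\mathbf E\log|1-v^*Mu|\ge\log\|M\|-C\log n.\tag{3.3}$$

Suppose $\|X\|\le R$, and let $B=\{|z|\le R+1\}$. This disc contains the roots of $p$ and $\tilde p$, and the integrand of $I(X)$ vanishes outside it. On $B$ the resolvent has norm at least $1/(2R+1)$. For $\lambda\in B$, the integral $\int_B\log|z-\lambda|\,d\mathsf m(z)$ equals $|\lambda|^2/2$ plus a constant. Therefore
$$\Sigma(\tilde p)-\Sigma(p)=2\int_B\log\big|1-v^*(z-X)^{-1}u\big|\,d\mathsf m(z).$$
By (3.3), the conditional expectation of the right-hand side given $X$ is at least $2I(X)-C\log n$. Equation (3.1) and Jensen's inequality now give
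$$e^{\gamma\beta nI(X)}\le n^{Cn}\,\mathbf E\big[(\varrho(p)/\varrho(\tilde p))^\gamma\mid X\big].\tag{3.4}$$

Since $\langle\tilde X,\tilde X\rangle-\langle X,X\rangle\le2R+1$, the Gaussian density at $X$ is at most $e^{Cn}$ times its value at $\tilde X$. At the cost of this factor we may regard $\tilde X$ as a Ginibre matrix independent of $u$ and $v$, and integrate over $\|\tilde X\|\le R+1$. We have
$$p(z)=\tilde p(z)+v^*\operatorname{adj}(z-\tilde X)u.$$
Given $\tilde X$ and $u$, the coefficients of $p$ are thus a real-affine function of $v$. Its Jacobian is $D^\beta$, where
$$D=\big|\det[u,\tilde Xu,\dots,\tilde X^{n-1}u]\big|.$$
The density of $v$ is at most $n^{Cn}$ and $\varrho$ has integral one, so $\mathbf E_v\,\varrho(p)\le n^{Cn}D^{-\beta}$. By (3.4) and concavity, it remains to prove
$$\mathbf E\big[(D^\beta\varrho(\tilde p))^{-\gamma};\ \|\tilde X\|\le R+1\big]\le n^{Cn}.\tag{3.5}$$

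Almost surely $\tilde X$ has distinct eigenvalues. Let the rows of $W$ be its unit left eigenvectors, chosen real or in conjugate pairs if $\mathbf F=\mathbf R$, and let $w=Wu$. Then $|w_j|\le1$, and the Vandermonde formula gives
$$D=\Delta(\tilde p)\,\frac{\prod_j|w_j|}{|\det W|}.$$
Put $\delta=(1-\gamma)/(2n)$ and $F=|\det W|^\beta\prod_j|w_j|^{\delta-\beta}$. The change of variables from $u$ to $w$ cancels the determinant, up to a factor at most $2^n$. Hence $\mathbf E_uF\le n^{Cn}(C/\delta)^n\le n^{Cn}$. Hölder's inequality yields
$$\mathbf E_u\Big(\frac{|\det W|}{\prod_j|w_j|}\Big)^{\beta\gamma}=\mathbf E_u\Big[F^\gamma\prod_j|w_j|^{-\delta\gamma}\Big]\le(\mathbf E_uF)^\gamma\Big(\mathbf E_u\prod_j|w_j|^{-1/(2n)}\Big)^{1-\gamma}.$$
The last product is at most $n^{-1}\sum_j|w_j|^{-1/2}$, whose expectation is at most $Cn$. So the whole expression is at most $n^{Cn}$, uniformly in $\tilde X$. Finally,
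$$\mathbf E\big[(\Delta(\tilde p)^\beta\varrho(\tilde p))^{-1};\ \|\tilde X\|\le R+1\big]\le\int_{\text{roots in }B}\Delta(q)^{-\beta}\,dq\le C^n,$$
as we see by taking the roots as variables. Concavity now gives (3.5). □

Let $\varepsilon_n=\exp(-n^{1/16})$. We write $\Lambda(X)$ for the $\varepsilon_n$-pseudospectrum of $X$, the set of $z$ for which $X-z$ has a singular value at most $\varepsilon_n$.

**Corollary 3.6.** *Suppose $d/\beta n\to t\ge0$. There is $R\ge1$ such that, for every $t'>t$, with probability tending to one all unit vectors $x$ satisfy $\|\Phi x\|\le R$ and $\mathsf m(\Lambda(\Phi x))\le t'$.*

*Proof.* For unit vectors $x$, $u$, and $v$, the variable $v^*(\Phi x)u$ is Gaussian with variance $1/n$. A union bound over nets of fixed mesh in the three spheres gives $\|\Phi x\|\le R|x|$ for all $x$, with probability tending to one.

Take an $\varepsilon_n$-net of the unit sphere in $\mathbf R^{d+1}$ with at most $(3/\varepsilon_n)^{d+1}$ points. If the norm bound holds and $\mathsf m(\Lambda(\Phi x))>t'$, then the net point $y$ nearest to $x$ satisfies $I(\Phi y)\ge-t'\log((R+1)\varepsilon_n)$. Each $\Phi y$ is a Ginibre matrix. By Theorem 3.2, this event has probability at most
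$$(3/\varepsilon_n)^{d+1}\,n^{Cn}\,((R+1)\varepsilon_n)^{\gamma\beta nt'}.$$
The bound tends to zero if we choose $\gamma$ with $\gamma t'>t$. □

Fix this $R$ and the disc $B=\{|z|\le R+1\}$, and abbreviate $U_{\mu_X}$ to $U_X$. Away from their pseudospectra, all matrices in the family have nearly the same potential.

**Lemma 3.7.** *Suppose $d=O(n)$. With probability tending to one, every unit vector $x$ and every $z\in B\setminus\Lambda(A_0)$ satisfy*
$$U_{\Phi x}(z)\le U_{A_0}(z)+Cn^{-1/16},$$
*and also $U_{\Phi x}(z)\ge U_{A_0}(z)-Cn^{-1/16}$ if $z\notin\Lambda(\Phi x)$.*

*Proof.* Let $\eta=n^{-1/8}$. For a matrix $M$ with singular values $s_j$, define
$$F(M)=\frac1{2n}\sum_j\log(s_j^2+\eta^2),\qquad G(M)=\frac1n\sum_j\frac{\eta^2}{s_j^2+\eta^2}.$$
We always have $U_X(z)\le F(X-z)$. Treating the cases $s_j\ge\eta$ and $\varepsilon_n\le s_j<\eta$ separately, we find for large $n$ that
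$$F(X-z)\le U_X(z)+2n^{1/16}G(X-z)\qquad(z\notin\Lambda(X)).\tag{3.8}$$

Both $F$ and $G$ have Lipschitz constant at most $1/(\eta\sqrt n)$ in the Frobenius norm. By Gaussian concentration, their values at $\Phi x-z$ differ from their means by more than $\eta$ with probability at most $Ce^{-cn^{3/2}}$. Apply this on a net of mesh $1/n$ in $(x,z)$, which has at most $n^{Cn}$ points, and use the norm bound on $\Phi$. With probability tending to one, both deviations are at most $2\eta$ for all unit $x$ and all $z\in B$. The means do not depend on $x$. By (3.8), it therefore suffices to show that $\mathbf E\,G(X-z)\le C\eta$ for a Ginibre matrix $X$.

Here we follow Tao and Vu [**22**]. Delete $r=\lceil\eta n\rceil$ rows of $X-z$. The remaining matrix has singular values $s_j'\le s_j$ for $j\le n-r$, in decreasing order. Its inverse Gram matrix has trace
$$\sum_j(s'_j)^{-2}=\sum_i\ell_i^{-2},$$
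where $\ell_i$ is the distance from its $i$th row to the span of its other rows.

Given those other rows, $\ell_i$ is the length of the image of a shifted Gaussian vector under an orthogonal projection $\Pi$ of complex rank $r+1$. The real symmetric matrix $\operatorname{Re}\Pi$ has eigenvalues in $[0,1]$, trace $r+1$, and rank at most $2(r+1)$. At least $r/2$ of its eigenvalues are therefore at least $1/4$. For either field, it follows that $8n\ell_i^2$ stochastically dominates a chi-squared variable with $\lceil r/2\rceil$ degrees of freedom. Thus $\mathbf E\,\ell_i^{-2}\le Cn/r$ for large $n$, and
$$\mathbf E\,G(X-z)\le r/n+C\eta^2n/r\le C\eta.\qquad\square$$

**Theorem 3.9 (Admissibility).** *Suppose $d/\beta n\to t\in(0,1)$. There are events $\mathcal E_n$, of probability tending to one, with the following property. Let $X_n=\Phi_nx_n$, where $\Phi_n\in\mathcal E_n$ and $|x_n|=1$. Then $\|X_n\|\le R$ and $\limsup\mathsf m(\Lambda(X_n))\le t$. If $\mu_{X_n}\to\mu$ weakly along a subsequence, then $\mu$ is $t$-admissible, and $\mathsf m(H_\mu\setminus\Lambda(X_n))\to0$ along that subsequence.*

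*Proof.* The circular law [**22**] gives $\mu_{A_0}\to\sigma$ in probability. Corollary 3.6 with $d=0$ gives $\mathsf m(\Lambda(A_0))\to0$ in probability. Letting the tolerances decrease slowly, choose $\mathcal E_n$ so that both convergences are uniform on these events, and so that the conclusions of Lemma 3.7 and Corollary 3.6 hold on them with $t'=t+o(1)$.

The map $\lambda\mapsto\log|\cdot-\lambda|$ is continuous into $L^1(B)$. Hence $U_{X_n}-U_{A_0}\to U_\mu-U_\sigma$ in $L^1(B)$ along the subsequence. The first inequality in Lemma 3.7 gives $U_\mu\le U_\sigma$ almost everywhere in $B$. By the submean inequality, this holds throughout the interior of $B$.

The two inequalities together show that $U_{X_n}-U_{A_0}\to0$ uniformly on $B$ outside the two pseudospectra. Therefore $\mathsf m(B\cap H_\mu\setminus\Lambda(X_n))\to0$, and so $\mathsf m(B\cap H_\mu)\le t$.

Finally, $U_\sigma-U_\mu$ is harmonic on $\{|z|>R\}$. It vanishes on a subset of positive area, because the annulus $R<|z|<R+1$ has measure greater than $t$. Hence it vanishes for all $|z|>R$, which completes the proof. □

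## 4. Active Eigenvalues

In this section the Ginibre matrices are complex. The idea is that prescribing the active eigenvalues defines a complex manifold, on whose tangent space the Hessian of the Lagrangian has symmetric spectrum. Such a form is very unlikely to be positive definite on a large random subspace. We convert this into a statement about all local minimizers through the Kac–Rice formula, which is commonly used to count critical points by index (see [**14**], for example).

**Lemma 4.1.** *Let $Q$ be a real quadratic form on a finite-dimensional complex inner product space $T$, with $Q(iZ)=-Q(Z)$ for all $Z$. If the real-linear map $\Psi\colon\mathbf R^s\to T$ has independent standard Gaussian columns, then $Q\circ\Psi$ is positive definite with probability at most $Ce^{-cs^2}$. The constants are absolute.*

*Proof.* The spectrum of $Q$ is symmetric about zero, so in suitable real orthonormal coordinates $Q(u,v)=2v^TDu$ with $D$ diagonal. The matrix of $Q\circ\Psi$ is then $V^TDU+U^TDV$, where $U$ and $V$ are independent real Gaussian matrices. Given $U$, the matrix $V^TDU$ has the law of $GP$, where $P=(U^TD^2U)^{1/2}$ and $G$ is an $s$-by-$s$ real Gaussian matrix.

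Suppose $GP+PG^T$ is positive definite. If $w^*G=\lambda w^*$ with $w\ne0$, then $2\operatorname{Re}\lambda\cdot w^*Pw>0$. Thus every eigenvalue of $G$ has positive real part.

Ben Arous and Zeitouni [**6**] proved that the spectral measure of an $s$-by-$s$ real Ginibre matrix obeys a large deviation principle at speed $s^2$, with a good rate function vanishing only at $\sigma$. The measures supported in the closed right half-plane form a closed set not containing $\sigma$. The bound follows. □

We next divide the matrices with $f(X)>0$ into manifolds. Since $\varphi$ is semialgebraic and homogeneous, we can partition $\{\varphi>0\}$ into finitely many open rays and open sectors, which we call *cells*, with the following property. On each cell $\varphi$ is smooth, and its graph is locally defined by fixed polynomials with independent gradients: two for a ray, and one for a sector. By homogeneity, $\varphi$ has nonzero derivative on each cell.

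The *type* of $X$ lists the cell and the Jordan block sizes of each distinct active eigenvalue. Let $\mathcal M$ be the set of matrices of one type. Near any of its points, $\mathcal M$ consists of the matrices
$$X=P^{-1}JP,\qquad J=\operatorname{Diag}(X_0,\lambda_1I+N_1,\dots,\lambda_pI+N_p),\tag{4.2}$$
where $X_0$ is the inactive block, the $N_j$ are fixed nilpotent Jordan matrices, each $\lambda_j$ lies in its cell, and the values $\varphi(\lambda_j)$ are equal.

Arnold's theorem on versal deformations [**3**] shows that, with the conditions on the $\lambda_j$ dropped, the matrices (4.2) locally form a complex manifold. On it, $P$ and $X_0$ can be chosen holomorphically, and $(\lambda_1,\dots,\lambda_p)$ is a holomorphic submersion. Hence $\mathcal M$ is a smooth real manifold on which $f$ is smooth. Fixing all the $\lambda_j$ at their values at $X$ gives a complex manifold $\mathcal V_X\subset\mathcal M$. If all active eigenvalues are nonderogatory, its complex codimension in $\mathbf M^n$ is $k(X)$ (compare [**8**, §2]).

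Locally, write $\mathcal M=\{h=0\}$ for a submersion $h$ into $\mathbf R^q$, and extend $f|_{\mathcal M}$ to a smooth function $\tilde f$. For $\theta\in\mathbf R^q$ and $X\in\mathcal M$, define
$$L_\theta=\tilde f+\theta\cdot h,\qquad Y=\nabla L_\theta(X).$$
Since $\mathcal M$ is a cone and $f$ is homogeneous, $\langle Y,X\rangle=f(X)>0$. In particular, $Y\ne0$.

For $x\in S$, let $X=\Phi x$, and let $\Psi\colon\mathbf R^d\to\mathbf M^n$ be the restriction of $\Phi$ to the tangent space $T_xS$, expressed in a local orthonormal frame. We call $(x,\theta)$ a *critical pair* if
$$\Psi^*Y=0,\qquad h(X)=0.\tag{4.3}$$
At such a pair, the derivative of this system with respect to $(x,\theta)$ is
$$\mathcal K=\begin{bmatrix}\Psi^*\nabla^2L_\theta(X)\Psi-\kappa I&(h'(X)\Psi)^*\\ h'(X)\Psi&0\end{bmatrix},\tag{4.4}$$
where $\kappa=f(X)$ for the sphere and $\kappa=0$ for the hyperplane. In both cases $\kappa\ge0$.

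Since $x\notin T_xS$, the pair $(X,\Psi)$ is a linear coordinate system for $\Phi$. The left-hand side of (4.3) is therefore a submersion as a function of $\Phi$. By Sard's theorem, almost surely $\Phi|_S$ is transversal to every $\mathcal M$, and $\mathcal K$ is nonsingular at every critical pair. We assume both properties from now on. Each local minimizer with positive value then belongs to exactly one critical pair for its type.

The solutions $(\Phi,x,\theta)$ of (4.3) form a manifold, parametrized by $x$, $\theta$, $X\in\mathcal M$, and maps $\Psi$ with range in $Y^\perp$. The area formula for its projection onto $\Phi$ is the Kac–Rice formula (compare [**4**, Chapter 6]). For any Borel condition $\mathcal A$ on $(x,\theta,X,\Psi)$, it gives the expected number of critical pairs satisfying $\mathcal A$ as
$$\int\mathbf E\big[\,|\det\mathcal K|\,\mathbf 1_{\mathcal A}\ \big|\ \Phi x=X,\ \Psi^*Y=0\,\big]\ \omega(x,\theta,X)\,dx\,d\theta\,dX.\tag{4.5}$$
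The integral is over $S\times\mathbf R^q\times\mathcal M$. The weight $\omega$ is the density of the Gaussian vector $(\Phi x,\Psi^*Y)$ at $(X,0)$, with $Y$ held fixed, divided by $\det(h'h'^*)^{1/2}$. It does not depend on $\mathcal A$. We apply this formula on countably many disjoint Borel pieces, each contained in a chart, and add the results.

The next lemma rests on a restriction on multipliers at derogatory eigenvalues, of the kind found by Burke and Overton [**10**].

**Lemma 4.6.** *Almost surely, all active eigenvalues are nonderogatory at every local minimizer of* (1.2) *with positive value.*

*Proof.* Suppose some $N_j$ in (4.2) has two consecutive Jordan blocks, and let $r$ be the last index of the first. Define $Z(X)=P^{-1}e_re_{r+1}^TP$, a smooth function on a chart of $\mathcal M$. The matrices $X+\tau Z(X)$ all have the same eigenvalues as $X$.

Every tangent vector to $\mathcal M$ has the form $P^{-1}(JW-WJ+\dot J)P$, where $\dot J$ is diagonal on the active blocks. The matrix $e_{r+1}e_r^T$ commutes with $J$. Hence the functional
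$$M\mapsto\operatorname{tr}(e_{r+1}e_r^TPMP^{-1})$$
annihilates the tangent space. It takes the value one at $Z(X)$, so $Z(X)$ is not tangent to $\mathcal M$.

For small real $\tau$, the matrices $X+\tau Z(X)$ thus form, locally, a manifold $\mathcal M'\supset\mathcal M$. On it $f$ is smooth and has derivative zero in the direction $Z(X)$. Transversality to $\mathcal M$ implies transversality to $\mathcal M'$. At a local minimizer there is therefore a matrix $Y'$ that represents the derivative of $f|_{\mathcal M'}$ and satisfies $\Psi^*Y'=0$. The difference $Y-Y'$ is orthogonal both to the tangent space of $\mathcal M$ and to the range of $\Psi$, so it is zero.

We conclude that $\langle Y,Z(X)\rangle=0$. Since $h'(X)Z(X)\ne0$, this confines $\theta$ to an affine hyperplane for each $X$. With this condition as $\mathcal A$, the integral (4.5) vanishes. □

**Lemma 4.7.** *For each nonderogatory type, there are almost surely at most $n^{C(n+d)}$ critical pairs.*

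*Proof.* Let $k_1,\dots,k_p$ be the active multiplicities. Consider minimizing $a$ over the variables $(x,a,\lambda_1,\dots,\lambda_p)$. The constraints are the equation of $S$, the polynomial equations that place each $(\lambda_j,a)$ on the graph of $\varphi$ over its cell, and
$$\frac{\partial^r}{\partial\lambda^r}\det(\lambda-\Phi x)\Big|_{\lambda=\lambda_j}=0\qquad(0\le r<k_j,\ 1\le j\le p).$$

First replace $\Phi x$ by a free matrix $X$. The coefficients of the active factors of the characteristic polynomial then have independent gradients, because the active eigenvalues are nonderogatory. Thus the graph equations and the displayed equations have independent gradients, and locally they define a manifold that projects diffeomorphically onto $\mathcal M$. By transversality, the gradients remain independent when we substitute $X=\Phi x$ and impose $x\in S$.

Each critical pair is isolated, since $\mathcal K$ is nonsingular. It therefore gives an isolated real solution of the Lagrange system for this polynomial problem, and distinct pairs give distinct solutions. The system has $N=O(n+d)$ unknowns and degree at most $D=O(n)$. By Milnor's bound [**20**], its real solution set has at most $D(2D-1)^{N-1}$ components. □

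**Theorem 4.8 (Many Active Eigenvalues).** *For complex Ginibre data and any $n\ge2$ and $d\ge1$, the following holds with probability at least $1-n^{-n}$. At every local minimizer $x$ of* (1.2) *with positive value, the active eigenvalues are nonderogatory and*
$$2k(\Phi x)\ge d-C\sqrt{(n+d)\log n}.$$
*The constant $C$ depends only on $\varphi$.*

*Proof.* By Lemma 4.6 we need consider only nonderogatory types, of which there are at most $C^n$. Fix one with total active multiplicity $k$, and suppose $s=d-2k>0$.

Let $T$ be the tangent space to $\mathcal V_X$ at $X$, and let $Q$ be the restriction of the quadratic form $\nabla^2L_\theta(X)$ to $T$. Both $h$ and $L_\theta$ are constant on $\mathcal V_X$, so $T\subset\ker h'(X)\cap Y^\perp$. Parametrize $\mathcal V_X$ holomorphically by
$$Z\mapsto X+Z+\tfrac12b(Z,Z)+\cdots\qquad(Z\in T),$$
where $b$ is complex bilinear. Constancy of $L_\theta$ gives $Q(Z)=-\langle Y,b(Z,Z)\rangle$. Hence $Q(iZ)=-Q(Z)$.

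At a local minimizer, the upper left block of $\mathcal K$ is positive semidefinite on $\ker(h'(X)\Psi)$. It is positive definite there, because $\mathcal K$ is nonsingular. Since $\kappa\ge0$, every local minimizer of this type satisfies the condition
$$\mathcal A:\quad Q\circ\Psi\text{ is positive definite on }\Psi^{-1}(T).$$

We estimate the probability of $\mathcal A$ under the conditional Gaussian law in (4.5). Choose a subspace $E\subset T_xS\cap x^\perp$ of dimension $d-1$. The restriction of $\Phi$ to $E$ is independent of its restriction to $E^\perp$. Under the conditioning, $\Psi|_E$ is therefore a centered isotropic Gaussian map into $Y^\perp$.

The space $T$ has real codimension $2k-1$ in $Y^\perp$. Condition also on the component of $\Psi|_E$ orthogonal to $T$. The kernel of that component has dimension at least $(d-1)-(2k-1)=s$, and on this kernel $\Psi$ is still a centered isotropic Gaussian map into $T$. By Lemma 4.1, the probability of $\mathcal A$ is at most $Ce^{-cs^2}$.

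The determinant of $\mathcal K$ is a polynomial of degree at most $2d$ in $\Psi$. By hypercontractivity [**18**, Chapter 5], a polynomial of degree $r$ in Gaussian variables has $L^2$ norm at most $C^r$ times its $L^1$ norm. Under the conditional law in (4.5), the Cauchy–Schwarz inequality thus gives
$$\mathbf E\big[|\det\mathcal K|\,\mathbf 1_{\mathcal A}\big]\le C^de^{-cs^2}\,\mathbf E|\det\mathcal K|,$$
uniformly in $(x,\theta,X)$.

Integrate this inequality against $\omega$, and apply (4.5) on both sides. By Lemma 4.7, the expected number of local minimizers of this type is at most $n^{C(n+d)}e^{-cs^2}$. Summing over the types for which $s$ exceeds a sufficiently large multiple of $\sqrt{(n+d)\log n}$ gives a total of at most $n^{-n}$. □

Since $k\le n$, it follows that when $d/2n\to t>1$ there are, with probability tending to one, no local minimizers of positive value. This explains our restriction to $t<1$.

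## 5. Local Minimizers

We can now combine the three preceding sections.

**Theorem 5.1 (The Spectrum at Every Local Minimizer).** *Let $\varphi$ be convex, positively homogeneous, semialgebraic, and not identically zero, and let $0<t<1$. Then problem* (1.6) *has a unique solution $\mu_t$, and its value $a_t$ is positive.*

*Suppose the $A_j$ are independent complex Ginibre matrices, $d/2n\to t$, and $S$ is the unit sphere or the hyperplane $\{x_0=1\}$. There are events $\mathcal E_n$, of probability tending to one, on which the infimum* (1.2) *is attained and the following holds. For any $\Phi_n\in\mathcal E_n$ and any corresponding local minimizers $x_n$, the matrices $X_n=\Phi_nx_n/|x_n|$ satisfy:*

(i) *$f(X_n)\to a_t$;*

(ii) *$\mu_{X_n}\to\mu_t$ weakly;*

(iii) *$k(X_n)/n\to t$, and all active eigenvalues are nonderogatory;*

(iv) *the symmetric difference of $\Lambda(X_n)$ and $H_{\mu_t}$ has area tending to zero.*

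*In particular, on the sphere the difference between the worst locally optimal value and the globally optimal value tends to zero in probability.*

*Proof.* Intersect the events of Theorems 3.9 and 4.8. We first claim that, for large $n$, on these events $f(\Phi x)>0$ for all unit vectors $x$. Otherwise Theorem 3.9 would produce, along a subsequence, a $t$-admissible measure supported in $\{\varphi\le0\}$, contrary to Lemma 2.1. We discard the finitely many exceptional $n$. The infimum (1.2) is then attained, by compactness on the sphere and by coercivity on the hyperplane. Moreover, Theorem 4.8 applies to every local minimizer.

Take any sequence of local minimizers. Every subsequence has a further subsequence along which
$$f(X_n)\to a,\qquad\mu_{X_n}\to\mu,\qquad k(X_n)/n\to\tau.$$
The measure $\mu$ is supported in $\{\varphi\le a\}$, and it is $t$-admissible by Theorem 3.9. Theorem 4.8 gives $\tau\ge t$. For each $\delta>0$, the closed set $\{|\varphi-a|\le\delta\}$ eventually contains all the active eigenvalues. Hence
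$$\mu\{\varphi=a\}\ge\tau\ge t.$$

By Theorem 2.4 (optimality criterion), $\mu$ is the unique solution of (1.6), its value is $a>0$, and $\tau=\mathsf m(H_\mu)=t$. This proves the first assertion of the theorem. It also shows that the limits do not depend on the subsequence, which gives (i)–(iii). Part (iv) follows from Theorem 3.9, since $\mathsf m(H_{\mu_t})=t$. □

The measure $\mu_t$ has finite energy, and hence no atoms. So although the active multiplicities add up to $(1+o(1))d/2$, the largest of them is $o(n)$, and the number of distinct active eigenvalues tends to infinity.

For real matrices, Section 3 supplies one half of the argument.

**Corollary 5.2 (Real Families).** *Suppose the $A_j$ are independent real Ginibre matrices and $d/n\to t\in(0,1)$. For each $\delta>0$, with probability tending to one,*
$$f(\Phi x)\ge(a_t-\delta)|x|\qquad\text{for all }x\in\mathbf R^{d+1}.$$

*Proof.* Otherwise Theorem 3.9, with $\beta=1$, would produce a $t$-admissible measure supported in $\{\varphi\le a_t-\delta\}$. □

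We have not proved a matching upper bound in the real case. There the manifolds $\mathcal V_X$ are not complex, so Lemma 4.1 does not apply.

**Question 5.3.** Does Theorem 5.1 hold for real Ginibre matrices, with $d/n\to t$?

On the hyperplane, Theorem 5.1 gives $f(\Phi x)=(a_t+o(1))|x|$ at every local minimizer, but it does not determine $|x|$. For the unnormalized infimum it yields only the lower bound $a_t-o(1)$.

**Question 5.4.** Does the infimum of $f(\Phi x)$ over the hyperplane $\{x_0=1\}$ also converge to $a_t$?

## 6. Examples

By Theorem 2.4, to identify $\mu_t$ it is enough to exhibit one $t$-admissible measure with mass $t$ on the set where $\varphi$ is largest.

**Example 6.1 (Spectral Abscissa).** Let $\varphi(\lambda)=\operatorname{Re}\lambda$. For $0<a<1$, consider the lens
$$\Omega=\{z:|z|<1,\ |z-2a|<1\}.$$
Its measure $\mathsf m(\Omega)$ is the left-hand side of (1.3), which decreases strictly from $1$ to $0$ as $a$ goes from $0$ to $1$. Choose $a$ so that $\mathsf m(\Omega)=t$.

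On the half of $\Omega$ where $\operatorname{Re}z\ge a$, define
$$u(z)=\frac{|z|^2-1}2-\log|z|.$$
Extend $u$ to the other half by reflection in the line $\operatorname{Re}z=a$, and by zero outside $\Omega$. Then $u$ is continuous, and is positive exactly on $\Omega$. It is continuously differentiable across the two open boundary arcs, and its Laplacian is $2$ in each open half of the lens. Across the chord, its horizontal derivative jumps at $a+iy$ by $2a-2a/(a^2+y^2)$.

Subtracting $1/2\pi$ times the distributional Laplacian of $u$ from $\sigma$ therefore gives the probability measure
$$\mu=\sigma|_{\mathbf C\setminus\Omega}+\nu,\qquad d\nu(a+iy)=\frac a\pi\Big(\frac1{a^2+y^2}-1\Big)\,dy\quad\big(|y|<\sqrt{1-a^2}\big).$$
Since $u$ has compact support, $U_\sigma-U_\mu=u$. Thus $\mu$ is $t$-admissible with hole $\Omega$. It is supported in $\{\operatorname{Re}\lambda\le a\}$ and has mass $t$ on the chord. Hence $\mu_t=\mu$, and $a_t$ is given by (1.3).

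For instance, with $d=n$ real parameters and complex data, every local minimizer on the sphere has spectral abscissa tending to $a_{1/2}\approx0.404$. The abscissa of a single Ginibre matrix tends to $1$.

Part (iv) of Theorem 5.1 shows how fragile this improvement is. The pseudospectrum asymptotically fills the lens, including the cap that the eigenvalues have vacated. At every local minimizer, some complex perturbation of norm at most $\exp(-n^{1/16})$ therefore raises the normalized abscissa back to at least $1-o(1)$.

**Example 6.2 (Spectral Radius).** Let $\varphi(\lambda)=|\lambda|$, and let $\Omega$ be the annulus $\sqrt{1-t}<|z|<1$, which has measure $t$. Let $a$ be the geometric mean of $|z|$ over $\Omega$:
$$\log a=\frac1t\int_\Omega\log|z|\,d\mathsf m=-\frac12-\frac{1-t}{2t}\log(1-t).$$
Then $\sqrt{1-t}<a<1$. Form $\mu$ from $\sigma$ by spreading the mass of $\Omega$ uniformly over the circle $|z|=a$.

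The uniform probability measure on the circle $|z|=r$ has potential $\max\{\log|z|,\log r\}$, which is convex in $\log r$. Jensen's inequality gives $U_\mu\le U_\sigma$, with equality outside $\Omega$. Hence $\mu_t=\mu$, and $a_t$ is given by (1.4).

The two examples behave differently as $t\uparrow1$. The optimal abscissa decreases to zero, whereas the optimal radius tends to $e^{-1/2}$. For $t>1$, Theorem 4.8 shows that the minimal radius on the sphere is zero with probability tending to one. The limiting optimal radius therefore jumps from $e^{-1/2}$ to $0$ at $t=1$.
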